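\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Bc{\mathcal{B}}
\def\Ic{\mathcal{I}}
\def\Mc{\mathcal{M}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}

\title{Monotone Skorokhod Embeddings\\ in Arbitrary Phase Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Skorokhod embedding problem has a barrier-type solution in the phase space $(A_t,X_t)$ for \emph{every} continuous adapted process $A$. Here $X$ is a Brownian motion in any dimension, or any Hunt process with a reference measure, and our condition on the target law is necessary and sufficient. The solution is unique for functionals $A$ which are sensitive to the past of the path. The construction rests on stable matching, and it yields embeddings and martingale couplings which no single optimization problem produces.
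\end{abstract}

\section{Introduction}

Skorokhod's problem asks for a stopping time $\tau$ at which a Markov process $X$, started in a law $\mu$, has a given law $\nu$. For a Brownian motion $X=B$, Root \cite{Ro69} found a solution of the form
\begin{equation}\label{barrier}
\tau=\inf\{t:\ A_t\ge r(X_t)\}
\end{equation}
with $A_t=t$, and Loynes \cite{Lo70} proved that it is unique. Many of the best known embeddings have the same shape. The choice $A_t=-t$ gives the solution of Rost, the running maximum gives that of Az\'ema and Yor, and the local time gives that of Vallois. We refer to \cite{Ob04} for this history, and to Beiglb\"ock, Cox and Huesmann \cite{BeCoHu17}, who derive these solutions in a unified way by optimizing suitable rewards.

Barriers also appear in martingale optimal transport. The left-monotone coupling of \cite{BeJu16,HeTo16} is the martingale counterpart of Brenier's map on the line. Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BeHeTo17} showed that it comes from an embedding of type \eqref{barrier} with $A_t=B_t-B_0$, and deduced its uniqueness from the argument of Loynes. Although the process $A$ is not monotone in time there, the argument goes through, because it never uses what $A$ is. This raises the converse question: for which processes $A$ does a barrier exist?

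The known existence results use a reward, or a potential-theoretic structure, which is fitted to the particular $A$. Typically one needs that the ranking of two paths by $A$ survives when both are continued in the same way. Optimization is the method of \cite{BeCoHu17,HuSt18,GhKiPa21,GhKiPa20}. Shadows are used in \cite{BeJu21} when $A$ is constant in time, and in \cite{BrHu21} to characterize and interpolate barrier solutions when $A$ is increasing. For Markov processes, Rost \cite{Ro76} treated $A_t=t$. Gassiat, Oberhauser and Zou \cite{GaObZo21} treated time and additive functionals, for processes in duality and targets which charge no semipolar set, and left other functionals for further research. The case $X_t=t$ is the inverse first-passage problem, see \cite{An80,EkJa16,BeEdElSc18,KlSa25}.

In the present paper we show that no structure is needed. Let $X$ be a Hunt process with a reference measure, and suppose that $\nu$ has some embedding whose occupation measure is $\sigma$-finite. Then for every continuous (or quasi-left-continuous) adapted process $A$ there are a function $r$ and a minimal embedding $\tau$ of $\nu$ such that
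$$
A_t\le r(X_t)\ \mbox{ for all }t<\tau,\qquad A_\tau\ge r(X_\tau).
$$
The condition on $\nu$ is already necessary for $A_t=t$, so barriers exist in all phase spaces as soon as they exist in Root's (Theorem \ref{thm:existence}). If $A$ is a functional of the path which can always be raised by a small change of the past, then $\tau$ is unique and, apart from a possible randomization at time zero, it is the hitting time \eqref{barrier} (Theorem \ref{thm:unique}). For Brownian motion this covers the distance $|B_t-B_0|$ in $\R^d$, the range, the maximal drawdown and moving averages. On the line, the left-monotone coupling becomes one member of a family of canonical two-graph martingale couplings (Theorem \ref{thm:couplings}). Finally, we show that already for $A_t=|B_t-B_0-1|$ there is no bounded reward, however path-dependent, whose maximizers are these embeddings (Proposition \ref{prop:nogo}).

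In place of optimality we use stability in the sense of Gale and Shapley \cite{GaSh62}. Paths are students who want to stop early. Points of the state space are colleges, with capacities $\nu$, which rank the visiting paths by their score $A$. The barrier is then the list of admission cutoffs, as in \cite{AzLe16}. Stable allocations of measures appear in \cite{HoHoPe06}, and a related allocation of local times underlies the unbiased embedding of \cite{LaMoTh14}. Existence theorems for large markets such as \cite{GrKa21} rely on continuity of the preferences. Here a path can only be matched to a point which it visits, and a given point is in general almost surely not visited. The main work, in Section \ref{sect:existence}, is to show that stability nevertheless survives weak limits.

\section{Skorokhod embedding for Markov processes}

Let $E$ be a locally compact space with a countable base, and let $(\P^x)_{x\in E}$ be a Hunt process on $E$ with infinite lifetime, Borel semigroup and resolvent $(U^\alpha)_{\alpha>0}$. Throughout we assume that it has a \emph{reference measure}, i.e.\ a probability measure $m$ with $U^1(x,\cdot)\ll m$ for all $x$. Examples are Brownian motion in $\R^d$, space-time Brownian motion, the uniform motion $X_t=t$, L\'evy processes with resolvent densities, and non-explosive chains on countable sets.

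We work on a filtered space $(\Omega,\Fc,(\Fc_t),\P)$ satisfying the usual conditions. It carries an adapted, c\`adl\`ag, quasi-left-continuous process $X$ with $X_0\sim\mu$, which is strong Markov relative to $(\Fc_t)$ with transition laws $(\P^x)$. The filtration may be larger than that of $X$. A \emph{score} is any real-valued, adapted, c\`adl\`ag and quasi-left-continuous process. In particular, every continuous adapted process is a score.

Stopping times may be randomized by a uniform variable $V$ independent of $\Fc$. Such a time $\tau$ is described by its survival process $G_t:=\P[\tau>t|\Fc]$, which is adapted, right-continuous and nonincreasing. We identify times with the same survival process, and by default use the version $\tau=\inf\{t:1-G_t\ge V\}$. We write
$$
\bar\tau:=\inf\{t:G_t=0\}.
$$
This is a non-randomized stopping time, and an $\Fc$-measurable time dominates $\tau$ a.s.\ if and only if it dominates $\bar\tau$ a.s. Inside probabilities and expectations, a process evaluated at a time $\sigma$ is always restricted to $\{\sigma<\infty\}$.

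An \emph{embedding} of a probability measure $\nu$ is a stopping time $\tau<\infty$ with $X_\tau\sim\nu$. It is \emph{minimal} if every embedding $\sigma\le\tau$ of $\nu$ equals $\tau$. Its \emph{occupation measure} is $C\mapsto\E\int_0^\tau\1_C(X_t)dt$.

We write $\tau_n\to\tau$ if $\E[f(\tau_n)]\to\E[f(\tau)]$, the value at infinity included, for every bounded measurable process $f$ with continuous paths on $[0,\infty]$. The process $f$ need not be adapted. By Baxter and Chacon \cite{BaCh77}, every sequence of stopping times has a convergent subsequence; indeed the survival processes form a bounded closed convex subset of $L^2(\P\otimes e^{-t}dt)$. If $\tau_n\to\tau$, then for every $\Omega'\in\Fc$ and every $\Fc$-measurable time $T$,
\begin{equation}\label{portmanteau}
\P[\Omega',T<\tau]\le\liminf_n\P[\Omega',T<\tau_n],
\qquad
\limsup_n\P[T\le\tau_n]\le\P[T\le\tau].
\end{equation}
The first part of the next lemma is essentially due to Meyer \cite{Me78}. We include the short proof.

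\begin{Lemma}\label{lem:conv}
Let $\tau_n\to\tau$, and let $f$ be a bounded measurable process with continuous paths on $[0,\infty)$.

{\rm(i)} If $\tau<\infty$ a.s., or if $|f(t)|\le e^{-t}$, then $\E[f(\tau_n)Z_{\tau_n}]\to\E[f(\tau)Z_\tau]$ for every bounded score $Z$.

{\rm(ii)} Assume that $\tau<\infty$ a.s.\ and that $\P[X_{\tau_n}\in\cdot\,]\to\nu$ in total variation. Let $A$ be a score. Then $X_\tau\sim\nu$ and $A_{\tau_n}\to A_\tau$ in law. Moreover, for every bounded Borel function $\phi$ and every $q$ with $\P[A_\tau=q]=0$,
$$
\E[f(\tau_n)\phi(X_{\tau_n})]\to\E[f(\tau)\phi(X_\tau)],
\qquad
\E[\phi(X_{\tau_n});A_{\tau_n}<q]\to\E[\phi(X_\tau);A_\tau<q].
$$
\end{Lemma}

\begin{proof}
(i) Under either assumption we may truncate $f$ and suppose that it vanishes after a fixed time $N$. The process $Z^\delta_t:=\delta^{-1}\int_t^{t+\delta}Z_sds$ has continuous paths. So it suffices to show that $\E[|Z^\delta_\sigma-Z_\sigma|;\sigma\le N]\to0$ as $\delta\to0$, uniformly over stopping times $\sigma$. Fix $\eta>0$, and let $J_t$ count the jumps of $Z$ of size larger than $\eta$ up to time $t$. By quasi-left-continuity, the compensator $\Lambda$ of $J$ is continuous. Lenglart's inequality gives
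$$
\P[J_{\sigma+\delta}>J_\sigma,\ \sigma\le N]\le\eta+\P\Big[\sup_{t\le N}(\Lambda_{t+\delta}-\Lambda_t)\ge\eta\Big],
$$
and the last term tends to zero with $\delta$. For $\delta$ below some $\delta_0(\omega)>0$, the oscillation of $Z$ is at most $2\eta$ on every interval $[t,t+\delta]$ with $t\le N$ and $J_{t+\delta}=J_t$. The claim follows.

(ii) By (i), $(A_{\tau_n},X_{\tau_n})\to(A_\tau,X_\tau)$ in law, and both limits hold for continuous $\phi$. A Borel $\phi$ can be approximated in $L^1(\nu)$ by continuous functions with the same bound. The convergence in total variation makes this approximation uniform for large $n$.
\end{proof}

We also recall some potential theory from \cite[Sections I.11, II.3, V.1]{BlGe68}. For a Borel set $K$ put
$$
D_K:=\inf\{t\ge0:X_t\in K\},\quad T_K:=\inf\{t>0:X_t\in K\},\quad e_K(x):=\E^x[e^{-T_K}].
$$
The function $e_K$ is $1$-excessive. Every $1$-excessive function $e$ is Borel, because there is a reference measure, and satisfies $\beta U^{\beta+1}e\uparrow e$ as $\beta\to\infty$. The set $K$ is \emph{thin} if $e_K<1$ everywhere, and \emph{totally thin} if in addition $\sup_Ke_K<1$. Subsets of countable unions of thin (nearly Borel) sets are \emph{semipolar}. We use three facts.
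\begin{itemize}
\item[(P1)] The set $K\cap\{e_K<1\}$ is semipolar, and semipolar sets are null for all $U^\alpha(x,\cdot)$.
\item[(P2)] If $u$ is the infimum of a sequence of $1$-excessive functions, then $\hat u:=\lim_{\beta\to\infty}\beta U^{\beta+1}u$ is $1$-excessive, and $\hat u=u$ outside a semipolar set.
\item[(P3)] If $\Sigma$ is totally thin, then a.s.\ the times $t\ge0$ with $X_t\in\Sigma$ are exactly the finite terms of a sequence of stopping times $T_j\uparrow\infty$, with $T_j<T_{j+1}$ on $\{T_j<\infty\}$.
\end{itemize}

\section{Monotone embeddings}\label{sect:monotone}

\begin{Definition}\label{def:monotone}
Let $A$ be a score. An embedding $\tau$ is called $A$-monotone if there is a Borel function $r:E\to[-\infty,\infty]$, called a barrier of $\tau$, such that almost surely
$$
A_t\le r(X_t)\ \mbox{ for all }t<\tau,\qquad\mbox{and}\qquad A_\tau\ge r(X_\tau).
$$
\end{Definition}

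Thus no path runs through a point with a higher score than a path which is stopped there. Randomization can only occur at a \emph{tie}, i.e.\ at a time with $A_t=r(X_t)$. The notion does not change when $A$ is composed with an increasing homeomorphism, so in this section we assume $0<A<1$.

We first solve a discounted problem up to an error $\eps$ in the score. Consider the following property of a stopping time $\tau\le\infty$ and a Borel function $r$:
\begin{equation}\label{epsmon}
A_t\le r(X_t)\ \mbox{ for all }t<\tau,\qquad A_\tau\ge r(X_\tau)-\eps\ \mbox{ on }\{\tau<\infty\},\qquad\mbox{a.s.}
\end{equation}
For $\alpha>0$ and a stopping time $\sigma$, define the measure $\lambda_\sigma(\phi):=\E[e^{-\alpha\sigma}\phi(X_\sigma)]$.

\begin{Proposition}\label{prop:eps}
Let $\rho$ be a stopping time and $\alpha,\eps>0$. There is a pair $(\tau,r)$ which satisfies \eqref{epsmon} and $\lambda_\tau=\lambda_\rho$.
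\end{Proposition}

The first two steps of the proof follow the idea of Sotomayor \cite{So96}, who obtains a stable marriage as a maximal matching without justified envy. The second step also uses the minimax argument of Rainwater \cite{Ra69}.

\begin{proof}
Call $(\tau,r)$ admissible if $0\le r\le1$, \eqref{epsmon} holds, and $\lambda_\tau\le\lambda_\rho$. The pair $(\infty,1)$ is admissible. We order pairs componentwise, and put
$$
\Phi(\tau,r):=\E[e^{-\alpha\tau}]-\lambda_\rho(r).
$$
This bounded quantity increases when the pair decreases.

\smallskip
{\it Step 1: an extremal pair.} Starting from $(\infty,1)$, choose a decreasing sequence of admissible pairs such that $\Phi(\tau_{k+1},r_{k+1})$ is within $2^{-k}$ of the supremum of $\Phi$ over the admissible pairs below $(\tau_k,r_k)$. We check that the limit $(\tau,r)$ is admissible.

The first half of \eqref{epsmon} is clear. By right-continuity,
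\begin{equation}\label{rightcont}
e^{-\alpha\tau_k}\phi(X_{\tau_k})\longrightarrow e^{-\alpha\tau}\phi(X_\tau)\quad\mbox{in }L^1
\end{equation}
for bounded continuous $\phi$, and hence $\lambda_\tau\le\lambda_\rho$. Since $\lambda_\rho$ dominates $\lambda_\tau$ and all $\lambda_{\tau_k}$, approximation in $L^1(\lambda_\rho)$ extends \eqref{rightcont} to $\phi=r$. We may therefore pass to the limit in $A_{\tau_k}\ge r(X_{\tau_k})-\eps$, which gives the second half of \eqref{epsmon}.

By construction, no admissible pair below $(\tau,r)$ has a larger value of $\Phi$. Let $\eta:=\lambda_\rho-\lambda_\tau\ge0$ be the unused capacity.

\smallskip
{\it Step 2: $\eta$ is carried by $\{r=0\}$.} Otherwise there is $q\ge0$ such that $C:=\{q<r\le q+\eps\}$ has $\eta(C)>0$. For a stopping time $\sigma$, put
$$
\kappa_\sigma(\phi):=\E[w_\sigma\phi(X_\sigma)],\qquad\mbox{where}\quad w_t:=e^{-t}\big((\bar\tau-t)^+\wedge1\big)(A_t-q)^+.
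$$
Note that the set $\{w>0\}=\{t<\bar\tau,\ A_t>q\}$ is optional.

We claim that every $\kappa_\sigma$ is singular to $\eta|_C$. Suppose not. Setting $\sigma=\infty$ on $\{w_\sigma=0\}$ does not change $\kappa_\sigma$, and makes it equivalent to $\lambda_\sigma$. Then $\lambda_\sigma\wedge\eta|_C=\theta\lambda_\sigma\ne0$ for a Borel function $0\le\theta\le\1_C$. Let $\sigma'$ equal $\sigma$ with probability $\theta(X_\sigma)$, and $\infty$ otherwise. Realize $\sigma'$ and $\tau$ with independent randomizations, and set $\tau':=\tau\wedge\sigma'$. Then
$$
\lambda_{\tau'}\le\lambda_\tau+\theta\lambda_\sigma\le\lambda_\rho,
\qquad
A_{\sigma'}>q\ge r(X_{\sigma'})-\eps\ \mbox{ on }\{\sigma'<\infty\},
$$
so $(\tau',r)$ is admissible. Since $\sigma'<\bar\tau$ whenever $\sigma'$ is finite, $\P[\sigma'<\tau]=\E[G_{\sigma'}]>0$. Thus $\Phi(\tau',r)>\Phi(\tau,r)$, which contradicts Step 1 and proves the claim.

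The measures $\kappa_\sigma$ form a convex set, which is weakly compact by Lemma \ref{lem:conv}(i). With $\phi$ ranging over the continuous functions $E\to[0,1]$, the minimax theorem gives
$$
\inf_\phi\sup_\sigma\Big\{\int_C(1-\phi)d\eta+\kappa_\sigma(\phi)\Big\}
=\sup_\sigma\inf_\phi\Big\{\int_C(1-\phi)d\eta+\kappa_\sigma(\phi)\Big\}=0.
$$
Choose $\phi_k$ for which the supremum on the left is at most $2^{-k}$, and let $C':=C\cap\{\phi_k\to1\}$. Then $\eta(C')=\eta(C)>0$, and $\kappa_\sigma(C')=0$ for all $\sigma$. By the optional section theorem, almost surely $A_t\le q$ whenever $t<\bar\tau$ and $X_t\in C'$. So the pair remains admissible if $r$ is lowered to $q$ on $C'$. As $\lambda_\rho(C')>0$, this increases $\Phi$, again contradicting Step 1.

\smallskip
{\it Step 3: $\eta=0$.} Let $K:=\{r=0\}$ and $g(x):=\E^x[e^{-\alpha D_K}]$. By the strong Markov property, every stopping time $\sigma$ satisfies
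$$
\lambda_\sigma(g)=\E\big[\exp\big(-\alpha\inf\{t\ge\sigma:X_t\in K\}\big)\big]\le\E[e^{-\alpha D_K}],
$$
with equality if $\sigma\le D_K$. Since $A>0$, \eqref{epsmon} gives $\tau\le D_K$. Hence $\eta(g)=\lambda_\rho(g)-\lambda_\tau(g)\le0$. But $g=1$ on $K$, and $K$ carries $\eta$.
\end{proof}

\section{Existence of monotone embeddings}\label{sect:existence}

We now let $\eps$ and $\alpha$ tend to zero. The approximate barriers are merely Borel and may oscillate, so we pass to the limit in the stopping times and construct a new barrier afterwards. Up to and including Proposition \ref{prop:closure}, we assume that
\begin{equation}\label{setting}
\begin{array}{l}
(\tau_n,r_n)\mbox{ satisfies \eqref{epsmon} with }\eps=\eps_n\to0,\qquad\tau_n\to\tau,\qquad\tau<\infty\mbox{ a.s.},\\[1mm]
\nu_n:=\P[X_{\tau_n}\in\cdot\,]\to\nu\mbox{ in total variation.}
\end{array}
\end{equation}
By Lemma \ref{lem:conv}, $\tau$ embeds $\nu$. Fix a level $q$ with $\P[A_\tau=q]=0$, and consider the mass stopped with a low score,
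$$
L_n:=\P[X_{\tau_n}\in\cdot\,,A_{\tau_n}<q],\qquad L:=\P[X_\tau\in\cdot\,,A_\tau<q].
$$
By the same lemma, $L_n(\phi)\to L(\phi)$ for all bounded Borel $\phi$. We say that a Borel set $F$ is \emph{$q$-blocking} if almost surely there is no $t<\tau$ with $X_t\in F$ and $A_t>q$. Our aim is to show that $L$ is carried by a $q$-blocking set. Since this concerns only $\tau$, we may pass to subsequences freely.

Choose totally thin Borel sets $\Sigma_1,\Sigma_2,\dots$ whose union $S$ has the largest possible $\nu$-measure. A thin Borel set $K$ is the union of the totally thin sets $K\cap\{e_K\le1-1/k\}$. Hence $\nu_c:=\nu|_{S^c}$ charges no semipolar set. The sets $S^c$ and $S$ need different arguments. On $S^c$ we use the following form of the classical compactness of excessive functions.

\begin{Lemma}\label{lem:excessive}
Let $e_n\le1$ be $1$-excessive functions. There is a $1$-excessive function $e$ such that, along a subsequence, $\liminf e_n\ge e$ everywhere and $e_n\to e$ in $L^1(\nu_c)$.
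\end{Lemma}

\begin{proof}
Pass to a subsequence which converges weakly in $L^2(m+\nu_c)$. Choose convex combinations $\tilde e_n$ of its terms which converge a.e.\ to the weak limit, so that $u:=\liminf\tilde e_n$ is a version of this limit. Apply (P2) to $u_n:=\inf_{k\ge n}\tilde e_k$. The increasing limit $e:=\lim\hat u_n$ is $1$-excessive and equals $u$ outside a semipolar set. Since $U^{\beta+1}(x,\cdot)\ll m$, for every $x$ we have
$$
e_n(x)\ge\beta U^{\beta+1}e_n(x)\longrightarrow\beta U^{\beta+1}u(x)=\beta U^{\beta+1}e(x),
$$
where the equality is (P1). Letting $\beta\to\infty$ gives $\liminf e_n\ge e$. Hence $\int(e-e_n)^+d\nu_c\to0$. Also $\int(e_n-e)d\nu_c\to0$, because $e=u$ $\nu_c$-a.e.
\end{proof}

\begin{Lemma}\label{lem:regular}
The measure $L|_{S^c}$ is carried by a $q$-blocking set.
\end{Lemma}

\begin{proof}
Let $K_n:=\{r_n\le q+\eps_n\}$. Apply Lemma \ref{lem:excessive} to $e_n:=e_{K_n}$, and put $F:=\{e=1\}$. By \eqref{epsmon}, $L_n\le\nu_n|_{K_n}$. By (P1), $e_n=1$ $\nu_c$-a.e.\ on $K_n$. Therefore
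$$
\int_{S^c}(1-e)dL\le\limsup_n\int_{K_n}(1-e)d\nu_c\le\limsup_n\int|e_n-e|d\nu_c=0,
$$
and $F$ carries $L|_{S^c}$.

Let $\sigma$ be a non-randomized stopping time with $X_\sigma\in F$ and $A_\sigma>q$ on $\{\sigma<\infty\}$, and let $\sigma_n:=\inf\{t>\sigma:X_t\in K_n\}$. Since $e_n\to1$ everywhere on $F$, the strong Markov property shows that $\sigma_n\to\sigma$ in probability on $\{\sigma<\infty\}$. On this event there is a random $\delta>0$ such that $A>q+\delta$ on $[\sigma,\sigma+\delta]$. If $\eps_n<\delta$, any visit to $K_n$ during this interval has $A_t>r_n(X_t)$. So $\tau_n\le\sigma_n$ as soon as $\eps_n<\delta$ and $\sigma_n<\sigma+\delta$. It follows that
$$
\E[(\tau-\sigma)^+\wedge1;\sigma<\infty]=\lim_n\E[(\tau_n-\sigma)^+\wedge1;\sigma<\infty]=0,
$$
and thus $\bar\tau\le\sigma$. By the optional section theorem, $F$ is $q$-blocking.
\end{proof}

A totally thin set is visited at isolated times, and an oscillating barrier on it could let a fraction of the high scores through. We exclude this by showing that the mass which arrives at such a set cannot oscillate. Fix $\Sigma=\Sigma_i$, with visiting times $T_1,T_2,\dots$ as in (P3).

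\begin{Lemma}\label{lem:compact}
Let $T=T_j$, and let $\Omega'\in\Fc$ be contained in $\{T<\infty\}$. The measures $\P[X_T\in\cdot\,,\Omega',T\le\tau_n]$, $n\ge1$, are relatively compact in total variation.
\end{Lemma}

\begin{proof}
We first show that little mass is stopped just before $T$:
\begin{equation}\label{justbefore}
\lim_{\delta\to0}\limsup_n\P[T-\delta\le\tau_n<T<\infty]=0.
\end{equation}
The part of this event where $X_{\tau_n}\in\Sigma$ is null if $j=1$. For $j>1$ it is contained in $\{T_j-\delta\le T_{j-1},\,T_j<\infty\}$, whose probability tends to zero with $\delta$. For the other part, apply Lemma \ref{lem:conv}(ii) with $\phi=\1_{\Sigma^c}$ and $f(t)=(2-|t-T|/\delta)^+\wedge1$. This bounds the upper limit by $\P[|\tau-T|\le2\delta,\,X_\tau\notin\Sigma]$, which tends to zero because $X_T\in\Sigma$.

Let $G^n$ be the survival process of $\tau_n$. By \eqref{justbefore}, up to an error which is small in total variation for small $\delta$ and large $n$, our measures are equal to
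$$
\P[X_T\in\cdot\,,\Omega',T=0]+\sum_{k\ge0}\E\big[G^n_{k\delta};\ X_T\in\cdot\,,\ \Omega',\ k\delta<T\le(k+1)\delta\big].
$$
The tails of the series are small uniformly in $n$. So it suffices to prove relative compactness of $\E[G^n_s;X_T\in\cdot\,,\Omega'']$ for a fixed time $s$ and a fixed event $\Omega''\subset\{s<T<\infty\}$.

Put $Q(x,\cdot):=\sum_l2^{-l}\P^x[X_{T_l}\in\cdot\,,T_l>0]$ and $\kappa:=mQ$. If $K\subset\Sigma$ is $\kappa$-null, then $e_K=0$ $m$-a.e., and hence $e_K=\lim_\beta\beta U^{\beta+1}e_K=0$ everywhere. Thus $Q(x,\cdot)\ll\kappa$ for every $x$. Consider the image of $\P|_{\Omega''}$ under $\omega\mapsto(\omega,X_T(\omega))$, as a measure on $\Fc_s\otimes\Bc(E)$. By the Markov property at time $s$, it is absolutely continuous with respect to $\P(d\omega)Q(X_s(\omega),dy)$. So it has a density $p(\omega,y)$ with respect to $\P\otimes\kappa$, and
$$
\E[G^n_s;X_T\in dy,\Omega'']=\E[G^n_s\,p(\cdot,y)]\,\kappa(dy).
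$$
Along a subsequence, the bounded variables $G^n_s$ converge weakly in $L^2$, and hence weak$^*$ in $L^\infty$. The densities on the right then converge for $\kappa$-a.e.\ $y$. They are dominated by the $\kappa$-integrable function $\E[p(\cdot,y)]$, so they converge in $L^1(\kappa)$.
\end{proof}

\begin{Lemma}\label{lem:thin}
The measure $L|_\Sigma$ is carried by a $q$-blocking set.
\end{Lemma}

\begin{proof}
Fix $J\ge1$. The mass which arrives at $\Sigma$ with a high score during the first $J$ visits, and the part of it which moves on, are
\begin{align*}
I_n&:=\sum_{j\le J}\P[X_{T_j}\in\cdot\,,\ A_{T_j}\ge q,\ T_j\le\tau_n],\\
O_n&:=\sum_{j\le J}\P[X_{T_j}\in\cdot\,,\ A_{T_j}\ge q,\ T_j<\tau_n].
\end{align*}
Splitting the mass stopped in $\Sigma$ according to its score, we obtain
\begin{equation}\label{balance}
L_n|_\Sigma-O_n=\nu_n|_\Sigma-I_n-R_n,
\end{equation}
where $R_n\ge0$ has total mass at most $\P[T_J<\tau_n]$. By \eqref{epsmon}, $O_n$ is carried by $M_n:=\{r_n\ge q\}$, while
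$$
L_n(M_n)\le\P[q-\eps_n\le A_{\tau_n}<q]\longrightarrow0,
$$
since $q$ is not an atom of $A_\tau$.

By Lemma \ref{lem:compact} we may assume that $I_n\to I$ in total variation. Let $W_J\subset\Sigma$ be a positive set in the Hahn decomposition of $\nu|_\Sigma-I$. Evaluating \eqref{balance} on $\Sigma\setminus(W_J\cup M_n)$ gives $L_n(\Sigma\setminus W_J)\to0$. Evaluating it on $W_J\cap M_n$ gives $O_n(W_J)\le\P[T_J<\tau_n]+o(1)$. With \eqref{portmanteau} we conclude that $L(\Sigma\setminus W_J)=0$ and
$$
\P[X_{T_j}\in W_J,\ A_{T_j}\ge q,\ T_j<\tau]\le\P[T_J\le\tau]\quad\mbox{for all }j\le J.
$$
The right-hand side tends to zero as $J\to\infty$. Hence $\bigcap_JW_J$ is $q$-blocking and carries $L|_\Sigma$.
\end{proof}

\begin{Proposition}\label{prop:closure}
Under \eqref{setting}, $\tau$ is an $A$-monotone embedding of $\nu$.
\end{Proposition}

\begin{proof}
Let $\mathcal Q\subset\R$ be a countable dense set which contains no atom of $A_\tau$. Countable unions of $q$-blocking sets are $q$-blocking. So Lemmas \ref{lem:regular} and \ref{lem:thin} give, for each $q\in\mathcal Q$, a $q$-blocking set $F_q$ with $X_\tau\in F_q$ a.s.\ on $\{A_\tau<q\}$. Put $r(y):=\inf\{q\in\mathcal Q:y\in F_q\}$. The blocking property gives $A_t\le r(X_t)$ for $t<\tau$. Moreover $r(X_\tau)\le q$ for all $q\in\mathcal Q$ with $q>A_\tau$.
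\end{proof}

We can now prove our main result.

\begin{Theorem}\label{thm:existence}
For a probability measure $\nu$ on $E$, the following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] Some embedding of $\nu$ has a $\sigma$-finite occupation measure.
\item[{\rm(ii)}] For every score $A$, there is a minimal $A$-monotone embedding of $\nu$.
\item[{\rm(iii)}] For the score $A_t=t$, there is an $A$-monotone embedding of $\nu$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We may assume $0<A<1$. By (i) there is a Borel function $h:E\to(0,1]$ such that, with $H_t:=\int_0^th(X_s)ds$,
$$
v:=\inf\{\E[H_\rho]:\ \rho\mbox{ embeds }\nu\}<\infty.
$$
Take embeddings $\rho_n$ with $\E[H_{\rho_n}]\to v$, and $\alpha_n\downarrow0$ with $\E[e^{-\alpha_n\rho_n}]\to1$. Let $(\tau_n,r_n)$ be given by Proposition \ref{prop:eps} for $\rho_n$, $\alpha_n$ and $\eps_n=1/n$, and let $\lambda_n$ be the common discounted law. Both $\nu$ and $\nu_n=\P[X_{\tau_n}\in\cdot\,]$ dominate $\lambda_n$, whose mass tends to one. Hence $\nu_n\to\nu$ in total variation, and $\P[\tau_n=\infty]\to0$. Passing to a subsequence, we have $\tau_n\to\tau$.

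By the strong Markov property,
$$
\E\int_0^{\tau_n}e^{-\alpha_nt}dH_t=(\mu-\lambda_n)U^{\alpha_n}h=\E\int_0^{\rho_n}e^{-\alpha_nt}dH_t\le\E[H_{\rho_n}].
$$
So $\E[H_{\tau\wedge N}]=\lim_n\E[H_{\tau_n\wedge N}]\le v$ for every $N$, and therefore
\begin{equation}\label{least}
\E\int_0^\tau h(X_t)dt\le v.
\end{equation}

We next show that $\tau$ is finite. For $c>0$, let $\Omega_N:=\{H_\infty\le H_N+c\}$. On $\Omega_N\cap\{N<\tau_n<\infty\}$ we have $H_{\tau_n+1}-H_{\tau_n}\le c$. By \eqref{portmanteau} and the strong Markov property,
$$
\P[\Omega_N,\ \tau=\infty]\le\liminf_n\P^{\nu_n}[H_1\le c]=\P^\nu[H_1\le c].
$$
The events $\Omega_N$ increase to $\{H_\infty<\infty\}$, which a.s.\ contains $\{\tau=\infty\}$ by \eqref{least}. So $\P[\tau=\infty]\le\P^\nu[H_1\le c]$, and this tends to zero with $c$ because $h>0$.

Thus \eqref{setting} holds, and $\tau$ is an $A$-monotone embedding by Proposition \ref{prop:closure}. It is minimal by \eqref{least}, since $H$ is strictly increasing.

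\smallskip
The implication (ii)$\Rightarrow$(iii) is trivial.

\smallskip
(iii)$\Rightarrow$(i). Let $\tau$ be such an embedding, with barrier $r$, and put $g_k(x):=\P^x[D_{\{r<k\}}<k]$. After time $k$, the process cannot visit $\{r<k\}$ before $\tau$. Hence $\E[g_k(X_t);t<\tau]\le\P[t<\tau\le t+k]$ for $t\ge k$, and so $\E\int_0^\tau g_k(X_t)dt\le2k$. From a point where all $g_k$ vanish, the process never reaches $\{r<\infty\}$. Since $r(X_\tau)\le\tau<\infty$, the set of these points is null for the occupation measure, which is therefore $\sigma$-finite.
\end{proof}

\begin{Remark}\rm
Condition (i) holds if some embedding is integrable. It also holds for every embeddable $\nu$ when the potential $\mu U^0$ is $\sigma$-finite, as for Brownian motion in $\R^d$ with $d\ge3$, or for $X_t=(t,B_t)$. In the latter case the theorem says that the joint law of $(\rho,B_\rho)$, for any finite stopping time $\rho$, is reproduced by comparing an arbitrary prescribed score with a threshold $r(t,B_t)$. We do not know whether the reference measure can be dispensed with.
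\end{Remark}

\section{Uniqueness of the monotone embedding}

For a constant score every embedding is monotone, so uniqueness requires some control of ties. The next lemma, a variant of the argument of Loynes \cite{Lo70} as used in \cite{BeHeTo17}, shows that nothing else is needed.

\begin{Lemma}[cf.\ Loynes \cite{Lo70}]\label{lem:loynes}
Let $\tau_1,\tau_2$ be minimal $A$-monotone embeddings of $\nu$, with barriers $r_1,r_2$. Then $\tau_1=\tau_2$ in each of the following cases:
\begin{enumerate}
\item[{\rm(a)}] a.s., $A_t<r_1(X_t)$ for all $0\le t<\tau_1$;
\item[{\rm(b)}] $\Fc_0$ is generated by $X_0$ up to null sets, and a.s.\ $A_t<r_i(X_t)$ for all $0<t<\tau_i$, $i=1,2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\sigma:=\tau_1\wedge\tau_2$. On $\{\tau_1<\tau_2\}$ we have $r_1(X_\sigma)\le A_\sigma\le r_2(X_\sigma)$, and on $\{\tau_2<\tau_1\}$ the reverse inequalities hold. We look for a Borel set $K$ such that a.s.
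\begin{equation}\label{K}
\tau_1<\tau_2\ \Longrightarrow\ X_\sigma\in K,\qquad\tau_2<\tau_1\ \Longrightarrow\ X_\sigma\notin K.
\end{equation}
In case (a), the set $K:=\{r_1\le r_2\}$ has this property. In case (b), $\{\tau_i=0\}=\{V\le p_i(X_0)\}$ for Borel functions $p_i$. If $\tau_1\ne\tau_2$ and $r_1(X_\sigma)=r_2(X_\sigma)$, there is a tie at $\sigma$, and hence $\sigma=0$. So \eqref{K} holds for $K:=\{r_1<r_2\}\cup\{r_1=r_2,\ p_1\ge p_2\}$.

By \eqref{K}, every Borel set $C$ satisfies
$$
\P[X_\sigma\in C]\le\P[X_{\tau_1}\in C\cap K]+\P[X_{\tau_2}\in C\setminus K]=\nu(C).
$$
Thus $\sigma$ embeds $\nu$, and $\tau_1=\sigma=\tau_2$ by minimality.
\end{proof}

For Root's embedding, ties are excluded by shifting the barrier in time, an idea of Chacon (see \cite{GaObZo21}). In general we vary the past of the path instead, keeping its current position fixed.

\begin{Definition}\label{def:sensitive}
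A variation of the score $A$ consists of an open interval $\Ic\subset(0,\infty)$, a random element $Y$ of a Polish space, a real random variable $\xi$ whose conditional law given $Y$ has no atoms, and Borel functions $a,\chi$, with $a$ continuous in its second argument, such that a.s.
$$
A_t=a(t,\xi,Y)\quad\mbox{and}\quad X_t=\chi(t,Y)\quad\mbox{for all }t\in\Ic.
$$
It raises the score at time $t\in\Ic$ if $a(t,u,Y)>A_t$ for all $u$ in some open interval with endpoint $\xi$. The score is called sensitive if there are countably many variations such that, almost surely, at every time $t>0$ one of them raises the score.
\end{Definition}

\begin{Lemma}\label{lem:noties}
Let $A$ be sensitive, and let $\tau$ be $A$-monotone with barrier $r$. Then a.s.\ $A_t<r(X_t)$ for all $0<t<\tau$.
\end{Lemma}

\begin{proof}
Fix one of the variations, and an interval $\Ic'\subset\Ic$ with rational endpoints. Put
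$$
M(y):=\{u:\ a(t,u,y)\le r(\chi(t,y))\mbox{ for all }t\in\Ic'\}.
$$
Let $N(y)$ be the set of $u\in M(y)$ for which there is $t\in\Ic'$ such that equality holds at $t$, and $a(t,\cdot,y)>a(t,u,y)$ on an open interval with endpoint $u$. Such an interval does not meet $M(y)$. So each point of $N(y)$ is isolated in $M(y)$ from one side, and $N(y)$ is countable. The set $\{(u,y):u\in N(y)\}$ is the intersection of a coanalytic and an analytic set, and is thus universally measurable. Conditioning on $Y$, we get $\P[\xi\in N(Y)]=0$. A tie at a time $t\in(0,\tau)$ would imply $\xi\in N(Y)$ for one of the countably many choices of a variation and of $\Ic'$, namely for one with $t\in\Ic'\subset(0,\tau)$.
\end{proof}

\begin{Theorem}\label{thm:unique}
Assume that some embedding of $\nu$ has a $\sigma$-finite occupation measure, and let $A$ be a sensitive score. Suppose that $\Fc_0$ is generated by $X_0$ up to null sets, or that the conditional law of $A_0$ given $X_0$ has no atoms. Then there is precisely one minimal $A$-monotone embedding $\tau$ of $\nu$, and
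\begin{equation}\label{hitting}
\tau=\inf\{t>0:\ A_t\ge r(X_t)\}\quad\mbox{a.s.\ on }\{\tau>0\}.
\end{equation}
\end{Theorem}

\begin{proof}
Existence is Theorem \ref{thm:existence}, and \eqref{hitting} follows from Lemma \ref{lem:noties}. Under the first assumption, uniqueness is case (b) of Lemma \ref{lem:loynes}. Under the second, $\P[A_0=r(X_0)]=0$ and case (a) applies.
\end{proof}

The first assumption holds for the natural filtration of $X$. Randomization can only occur at time zero, and it is absent if $\mu\perp\nu$, since then $\tau>0$ a.s. The second assumption covers $A_t=A'_t+\xi$, where $A'$ is any score and $\xi$ is atomless, $\Fc_0$-measurable and independent of $(A',X)$: such a score is sensitive, with $Y=(A',X)$. So an arbitrarily small random offset turns every score into one with a unique monotone embedding. The following examples need no offset.

\begin{Corollary}\label{cor:BM}
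Let $X=B$ be a Brownian motion in $\R^d$ with its augmented natural filtration, and let $\nu$ satisfy condition {\rm(i)} of Theorem \ref{thm:existence}. There is precisely one minimal $A$-monotone embedding of $\nu$, and it satisfies \eqref{hitting}, in each of the following cases.
\begin{enumerate}
\item[{\rm(a)}] $A_t=s(B_0,B_t)$, where $s(x,y)$ is continuous and strictly quasi-convex in the first coordinate of $x$, and $\mu$ is absolutely continuous (or just atomless if $d=1$).
\item[{\rm(b)}] $d=1$, $\mu$ is arbitrary, and $A_t$ is one of
$$
\max_{u\le t}B_u-\min_{u\le t}B_u,\qquad\max_{u\le u'\le t}(B_u-B_{u'}),\qquad\int_{(t-1)^+}^tB_udu,\qquad B_{t/2}.
$$
\end{enumerate}
In case {\rm(a)}, if $d=1$ or $s(x,y)=|y-x|$, then $\tau=\inf\{t\ge0:s(B_0,B_t)\ge r(B_t)\}$ a.s.
\end{Corollary}

\begin{proof}
(a) For $k\ge1$, take $\Ic=(1/k,\infty)$, $\xi=B^1_0$ and $Y=(B_0^2,\dots,B_0^d,(B_t)_{t\ge1/k})$. By Bayes' formula, the law of $\xi$ given $Y$ is absolutely continuous with respect to its law given $(B_0^2,\dots,B^d_0)$, so it has no atoms. At every point, a continuous strictly quasi-convex function on $\R$ increases strictly in one of the two directions. Hence $A$ is sensitive.

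(b) Let $\varphi\ge0$ be a tent function on a compact rational interval in $(0,\infty)$, and let $\Ic$ be a rational interval on which $\varphi$ vanishes. The Gaussian variable $\xi:=\int\varphi'dB/\int(\varphi')^2dt$ is independent of $Y:=B-\xi\varphi$, and $B=Y$ on $\Ic$. Evaluating the functional on the path $Y+u\varphi$ defines a variation. Almost surely, $B$ immediately moves both above and below $B_0$. So for every $t>0$, each of the first two functionals is attained by a pair of times $0<t_1<t_2\le t$, and it is raised by a tent around $t_1$ with support in $(0,t_2)$. The third is raised by a tent supported in $((t-1)^+,t)$, and the fourth by a small tent around $t/2$.

For the last statement we must show that $\tau=0$ on $\{A_0\ge r(B_0)\}$. If $d=1$, the path returns to $B_0$ at arbitrarily small positive times. If $s(x,y)=|y-x|$, then $B_0\in\{r\le0\}$, and by (P1) the path returns to this set at arbitrarily small positive times, since semipolar sets are Lebesgue null. At these times $A_t\ge r(B_t)$, so $\tau=0$ by Lemma \ref{lem:noties}.
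\end{proof}

By uniqueness, the embedding $\inf\{t:|B_t-B_0|\ge r(B_t)\}$ commutes with all isometries of $\R^d$. It is an isotropic analogue, in every dimension, of the embedding $\inf\{t:B_t-B_0\ge r(B_t)\}$ of \cite{BeHeTo17}.

\section{Monotone martingale transport plans}

Let $\mu\preceq\nu$ be probability measures on $\R$ with finite first moments, in convex order, and let $\Mc(\mu,\nu)$ be the set of their martingale couplings. Let $B$ be a Brownian motion with $B_0\sim\mu$. We recall that an embedding $\tau$ of $\nu$ is minimal if and only if $B_{\cdot\wedge\tau}$ is uniformly integrable \cite{Mo72,Co08}. Such embeddings exist, and by Tanaka's formula their occupation measure has the finite density $x\mapsto\int|y-x|(\nu-\mu)(dy)$. So condition (i) of Theorem \ref{thm:existence} holds.

\begin{Definition}
Let $s:\R\times\R\to\R$ be continuous. A coupling $\pi\in\Mc(\mu,\nu)$ is called $s$-monotone if it is carried by a Borel set $\Gamma$ such that, for all $(x,y_0),(x,y_1),(x',y')\in\Gamma$,
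$$
y_0<y'<y_1\quad\Longrightarrow\quad s(x,y')\le s(x',y').
$$
\end{Definition}

For $s(x,y)=y-x$ this is the left-monotonicity of \cite{BeJu16}, and the following theorem is then the existence and uniqueness result of \cite{BeJu16,BeHeTo17}.

\begin{Theorem}\label{thm:couplings}
For every continuous $s$ and all $\mu\preceq\nu$, there is an $s$-monotone martingale coupling. If $\mu$ has no atoms and $s(\cdot,y)$ is strictly quasi-convex for every $y$, this coupling is unique and is concentrated on two graphs.
\end{Theorem}

\begin{proof}
Let $A_t:=s(B_0,B_t)$. We show that the $s$-monotone couplings are exactly the laws of $(B_0,B_\tau)$ for the minimal $A$-monotone embeddings $\tau$.

Let $\tau$ be such an embedding, with barrier $r$. The law $\pi$ of $(B_0,B_\tau)$ belongs to $\Mc(\mu,\nu)$. Since paths are continuous, $\pi$ is carried by the set of $(x,y)$ such that $s(x,y)\ge r(y)$, and $s(x,z)\le r(z)$ for all $z\ne y$ in the closed interval between $x$ and $y$. This set is coanalytic, so it contains a Borel set $\Gamma$ of full measure. For three points of $\Gamma$ as in the definition, $y'$ lies in $(y_0,x]$ or in $[x,y_1)$. Hence $s(x,y')\le r(y')\le s(x',y')$.

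Conversely, let $\pi$ be $s$-monotone and carried by $\Gamma$. The function
$$
r(y):=\sup\{s(x,y):\ (x,y_0),(x,y_1)\in\Gamma,\ y_0<y<y_1\}
$$
is lower semicontinuous, and $s(x,y)\ge r(y)$ on $\Gamma$. Embed $\pi$ by applying Hall's solution (see \cite{Ob04}) conditionally on $B_0$. It draws at time zero two points $y_0\le B_0\le y_1$ with $(B_0,y_0),(B_0,y_1)\in\Gamma$, and stops on reaching one of them. This embedding is uniformly integrable, and it is $A$-monotone with barrier $r$.

Existence now follows from Theorem \ref{thm:existence}, and uniqueness from Corollary \ref{cor:BM}(a). By the same corollary, $\tau$ is the entrance time into a set determined by $B_0$. So $B_\tau$ takes at most two values given $B_0$.
\end{proof}

The left-monotone coupling maximizes every reward which satisfies the martingale Spence--Mirrlees condition, and this is how its existence is obtained in \cite{BeHeTo17}. We end by showing that this route is closed for general scores. A \emph{reward} is a bounded Borel function $\gamma_t=\gamma((B_u)_{u\le t},t)$ of the stopped path.

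\begin{Proposition}\label{prop:nogo}
Let $A_t=|B_t-B_0-1|$. There is no reward $\gamma$ such that, for all finitely supported $\mu\preceq\nu$, the maximum of $\E[\gamma_\tau]$ over the minimal embeddings is attained and every maximizer is $A$-monotone.
\end{Proposition}

\begin{proof}
Suppose that $\gamma$ is such a reward. For $x\in[0,1]$ and $y>1$, let $\sigma_y$ be the exit time from $(-1,y)$, and put $C_x(y):=\E^x[\gamma_{\sigma_y}]/(1+x)$. This function is bounded and jointly Borel.

Fix $0\le x<x'\le1$, and let $\mu$ be proportional to $\delta_x/(1+x)+\delta_{x'}/(1+x')$. For $1<y<y'$, let $\tau$ use $\sigma_y$ from $x$ and $\sigma_{y'}$ from $x'$, and let $\tau'$ do the opposite. Both are minimal, and they embed the same law. Moreover, $\E[\gamma_\tau]-\E[\gamma_{\tau'}]$ is a positive multiple of $\Delta(y)-\Delta(y')$, where $\Delta:=C_x-C_{x'}$.

Let $z:=1+(x+x')/2$. Define a barrier by $r(-1)=r(y')=-\infty$, $r(y)=|y-x-1|\vee|y-x'-1|$, and $r=\infty$ elsewhere. If $y>z$, then $\tau$ is $A$-monotone with this barrier and has no ties before it stops. By Lemma \ref{lem:loynes}(a) it is the only minimal $A$-monotone embedding, and hence the only maximizer. If $y<z$, the same holds for $\tau'$. Thus, for all $1<y<y'$,
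$$
\Delta(y)>\Delta(y')\ \mbox{ if }y>z,\qquad\Delta(y)<\Delta(y')\ \mbox{ if }y<z.
$$
So $\Delta$ is monotone on each side of $z$, and it jumps at $z$, because $\Delta(z-)\le\Delta(z+2)<\Delta(z+1)\le\Delta(z+)$.

In particular, each function $C_0-C_x$ has one-sided limits everywhere and only countably many jumps. Let $N$ be the set of $(x,x')\in(0,1)^2$ such that $C_0-C_x$ jumps at $1+(x+x')/2$. It is Borel, and its sections at fixed $x$ are countable, so it is Lebesgue null. But $C_x-C_{x'}=(C_0-C_{x'})-(C_0-C_x)$ jumps at this point for all $x<x'$. Hence $(x,x')\in N$ or $(x',x)\in N$ whenever $x\ne x'$, which is a contradiction.
\end{proof}

\end{document}
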